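# Forecast-Free Load Shifting for Heterogeneous HVAC Consumers: A Population-Independent Competitive Ratio Under a Power Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much comfort is lost when a supply must be shared among heating, ventilation and air conditioning (HVAC) loads in every time slot, without knowledge of future slots. Each consumer has first-order thermal dynamics, a quadratic discomfort cost and hard load limits. The benchmark is a clairvoyant planner that keeps a fraction $\epsilon$ of each load range in reserve. We construct a causal controller whose discomfort is at most $c_0\epsilon^{-2}$ times that of the planner. The constant $c_0$ is large, but it is independent of the number of consumers, the horizon and all consumer parameters. The result allows time-varying convex network constraints, and with such constraints the order $\epsilon^{-2}$ is optimal. For identical consumers without network constraints, the optimal order is $\epsilon^{-3/2}$, and slot-by-slot market clearing attains it. Without network constraints and under a known finite scenario distribution, the Nash equilibrium of a linear real-time price inherits the first bound in expectation, up to a term proportional to the price slope.

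**Index Terms**—Competitive ratio, demand response, HVAC systems, load shifting, real-time pricing (RTP), smart grid.

## I. INTRODUCTION

The thermal inertia of buildings lets HVAC loads absorb fluctuations of the electricity supply. Ma, Hu and Spanos [1] showed that a linear real-time price can make the equilibrium load of such consumers equal to the supply within one time slot. They left the shifting of load across slots as a harder problem. One obstacle is information: the best way to share the present supply depends on future supply and weather, and load limits prevent a mistake from being undone quickly. It is therefore important to know how much real-time operation loses against perfect foresight, and whether the loss grows with the size and diversity of the population.

Several lines of work bear on this question. Multi-slot pricing games have been solved for given forecasts [2]. Battery models [3] and reachable sets [4] describe supplies that HVAC loads can follow causally, and forecast-free allocations have been learned from data [5]. Causality costs nothing for storage that only discharges [6], but it has a cost in general [7], [8]. Competitive controllers are known for linear systems with quadratic costs [9], [10]. Their inputs are unconstrained, and their ratios depend on the system parameters. Under hard constraints, regret against linear feedback is bounded in [11]. The closest model is the variable-processor cup game, in which $N$ identical lossless buffers share a fluctuating resource. Its optimal maximum backlog is $\Theta(N)$ [12], and $O(\epsilon^{-1}\log N)$ with extra speed $\epsilon$ [13]. We know of no earlier bound against a clairvoyant schedule that is uniform over HVAC populations with hard load limits.

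We prove such a bound for the thermal model and Taguchi loss of [1], with different parameters for every consumer, and we show that its dependence on the reserve is optimal. The argument borrows three ideas. Comparison with a slightly handicapped planner is resource augmentation [14]. The accounts of the controller are virtual queues [15]. The grouping of consumers adapts the dyadic construction behind $K$-divisibility in interpolation theory [16]. The new step is a system of capped group accounts that handles load limits, comfort weights and heat leakage at once.

Section II collects two tools, and Section III describes the model. Section IV states the bounds. Section V gives the controller and the pricing result, Section VI gives an example, and Section VII concludes.

## II. PRELIMINARIES

We write $\operatorname{sat}(y,r)$ for the projection of $y$ onto $[-r,r]$, and $\Delta y=y(k)-y(k-1)$. All norms are Euclidean.

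### A. Functions of Huber Type

*Definition 1:* An even function $\chi\ge0$ with $\chi(0)=0$ is of *Huber type* if, for $q>0$, $\chi(q)/q$ is nondecreasing and $\chi(q)/q^2$ is nonincreasing.

*Lemma 1:* If $\chi$ is of Huber type, then for real $s,t$ and $c\ge1$,

$$\chi(s)+\chi(t)\le\chi(|s|+|t|),\qquad \sqrt{\chi(s+t)}\le\sqrt{\chi(s)}+\sqrt{\chi(t)},\qquad \chi(cs)\le c^2\chi(s).\tag{1}$$

*Proof:* For $0\le q\le r$ with $r>0$, Definition 1 gives $(q/r)^2\chi(r)\le\chi(q)\le(q/r)\chi(r)$. Take $r=|s|+|t|$ for the first two claims and $r=c|s|$ for the third. □

### B. Classes of Consumers

Let $P_i,C_i>0$ for $i\in\mathcal N=\{1,\dots,N\}$, and put $\tau_i=C_i/P_i$. The next lemma divides the consumers fractionally into classes. The number $f_{ib}$ is the share of consumer $i$ in the first $b$ classes.

*Lemma 2:* There are an integer $n<3+\log_2(\tau_{\max}/\tau_{\min})$, shares $0=f_{i0}\le\dots\le f_{in}=1$, numbers $0=\Lambda_0<\Lambda_1<\dots<\Lambda_n$ and weights $\alpha_{ib}\ge0$ with the following properties. With $m_b=\sum_i(1-f_{ib})P_i$, for $1\le b\le n$ and $i\in\mathcal N$,

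$$m_b\le m_{b-1}/2,\qquad \Lambda_b\ge2\Lambda_{b-1},\qquad \sum_i f_{ib}C_i\le\Lambda_b,\tag{2}$$

$$\sum_i\alpha_{ib}=1,\qquad \sum_b\alpha_{ib}m_{b-1}\le8P_i,\qquad \sum_b\alpha_{ib}\Lambda_b\le8C_i.\tag{3}$$

Moreover, every $v\in\mathbb R^N$ satisfies

$$\sum_{b=1}^n\frac1{\Lambda_b}\Big(\sum_i f_{ib}v_i\Big)^2\le12\sum_i\frac{v_i^2}{C_i}.\tag{4}$$

*Proof:* See Appendix A. □

We write $\bar f_{ib}=f_{ib}-f_{i,b-1}$ for the share of consumer $i$ in class $b$.

## III. PROBLEM FORMULATION

### A. System Model

In slot $k\in\{1,\dots,K\}$, consumer $i$ uses energy $l_i(k)\in[l_i^{\min},l_i^{\max}]$, where $l_i^{\min}\ge0$ and $P_i=l_i^{\max}-l_i^{\min}>0$. As in [1], the indoor temperature obeys

$$T_i(k)=T_i(k-1)+\beta_i\big(T_i^{\rm out}(k)-T_i(k-1)\big)+\gamma_il_i(k),\tag{5}$$

and the discomfort is $\theta_i(T_i(k)-\hat T_i(k))^2$, where $\hat T_i(k)$ is the target. The parameters $\beta_i\in(0,1]$, $\gamma_i\ne0$ and $\theta_i>0$ are arbitrary.

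Put $\hat T_i(0)=T_i(0)$, $x_i=(T_i-\hat T_i)/\gamma_i$ and $C_i=1/(\theta_i\gamma_i^2)$. Then

$$x_i(k)=(1-\beta_i)x_i(k-1)+l_i(k)-d_i(k),\qquad x_i(0)=0,\tag{6}$$

where $d_i(k)=[\hat T_i(k)-(1-\beta_i)\hat T_i(k-1)-\beta_iT_i^{\rm out}(k)]/\gamma_i$ may be any real sequence. The total discomfort is

$$J(l)=\sum_{k=1}^K\sum_{i\in\mathcal N}\frac{x_i(k)^2}{C_i}.\tag{7}$$

The loads must match the supply $L_k$ and satisfy any network constraints. We express this as $l(k)\in\mathcal L_k$, for a closed convex set

$$\mathcal L_k\subseteq\Big\{l:\ l_i^{\min}\le l_i\le l_i^{\max}\ \forall i,\ \ \sum_il_i=L_k\Big\}.\tag{8}$$

The *input* is the sequence $(d(k),\mathcal L_k)$. It is a *single-bus* input if (8) always holds with equality. Consumers are *identical* if they share $\beta_i$, $C_i$ and the load limits. Their sequences $d_i$ may still differ.

### B. Causal Control and the Clairvoyant Benchmark

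A *causal controller* knows the consumer parameters and chooses $l(k)\in\mathcal L_k$ from the input of slots $1,\dots,k$.

One example is *slot-by-slot clearing*, which minimizes $\sum_ix_i(k)^2/C_i$ over $\mathcal L_k$. On a single bus, this is the outcome when each consumer minimizes current discomfort plus current bill at the clearing price. It is the price-taking version of the scheme in [1].

For $\epsilon\in(0,1/2]$, the loads with reserve $\epsilon$ form the compact convex set

$$\mathcal L_k^\epsilon=\{l:\ l+\epsilon\mathcal V\subseteq\mathcal L_k\},\qquad \mathcal V=\Big\{v:\ \sum_iv_i=0,\ |v_i|\le P_i\ \forall i\Big\}.\tag{9}$$

On a single bus, this set contains every load vector that matches the supply and keeps each $l_i$ at least $\epsilon P_i$ away from its limits.

*Definition 2:* An input is *$\epsilon$-admissible* if every $\mathcal L_k^\epsilon$ is nonempty. Let $J_\epsilon^*$ be the minimum of $J$ over all schedules with $l(k)\in\mathcal L_k^\epsilon$, chosen with knowledge of the whole input. The *competitive ratio* of a controller is the least $R$ such that $J\le RJ^*_\epsilon$ on all $\epsilon$-admissible inputs of all lengths.

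## IV. MAIN RESULTS

*Theorem 1:* There is an absolute constant $c_0$ with the following property. For every population in Section III-A and every $\epsilon\in(0,1/2]$, the causal controller of Section V-B satisfies

$$J\le c_0\,\epsilon^{-2}J_\epsilon^*\tag{10}$$

on every $\epsilon$-admissible input.

*Proof:* See Appendix B. □

The bound has no additive term and needs no statistical assumption. A fixed reserve therefore limits the value of perfect foresight to a fixed factor, however large or diverse the population is. The next theorem shows that a reserve is necessary and that the exponent in (10) is optimal.

*Theorem 2:* There are absolute constants $c_1,\epsilon_1>0$ such that the following hold for $0<\epsilon\le\epsilon_1$.

1. For some population of identical consumers, every causal controller has competitive ratio at least $c_1\epsilon^{-2}$. The only network constraints needed are bounds on the total loads of disjoint, time-varying pairs.
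2. For some population of identical consumers, every causal controller has competitive ratio at least $c_1\epsilon^{-3/2}$ on single-bus inputs.

*Proof:* See Appendix C. □

For identical consumers, the second bound is attained by the simplest pricing rule.

*Theorem 3:* There is an absolute constant $c_2$ such that, for identical consumers and every $\epsilon$-admissible single-bus input, slot-by-slot clearing satisfies $J\le c_2\epsilon^{-3/2}J_\epsilon^*$.

*Proof:* See Appendix D. □

*Remark 1:* Theorem 3 does not extend to heterogeneous consumers. Section VI shows that slot-by-slot clearing has no uniform ratio even for $N=2$ and $\epsilon=1/4$.

*Remark 2:* Theorem 2 also holds for the expected discomfort of a randomized controller. Its mean load defines a deterministic causal controller, whose discomfort is no larger by convexity.

*Remark 3:* The constants have not been optimized. The value of $c_0$ given by the proof is far too large for numerical design, so Theorem 1 is a statement about scaling.

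## V. ENERGY CONSUMPTION CONTROL WITHOUT FORECASTS

### A. Accounts and Their Prices

Heat leakage lets a building dissipate an energy error at some cost in comfort. To price this, put $G_i=\beta_i^2C_i$ and

$$\phi_i(q)=\operatorname{sat}(G_iq,4P_i),\qquad h_i(q)=q\phi_i(q),\qquad \phi=\sum_i\phi_i,\qquad h=\sum_ih_i.\tag{11}$$

Fix the classes of Lemma 2. On $[0,\infty)$, the function $\phi$ is concave and increases strictly until it reaches $4m_0$. Define $\bar q_b$ by $\phi(\bar q_b)=m_{b-1}$ for $1\le b\le n+1$. Concavity, (2) and $m_n=0$ give

$$\bar q_{b+1}\le\bar q_b/2,\qquad \bar q_{n+1}=0.\tag{12}$$

The controller keeps an account $i$ for each consumer and an account $[b]$ for each $b=1,\dots,n$. Table I lists the data of each account $a$. All the functions $h_i$, $h$ and $\chi_a$ are of Huber type.

**TABLE I.** Data of the accounts

| Account $a$ | Measurement $F_a(v)$ | Weight $W_a$ | Rate $r_a$ | $\chi_a(q)$ | Cap $\kappa_a$ |
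|---|---|---|---|---|---|
| $i$ | $v_i$ | $C_i$ | $P_i$ | $P_i\lvert q\rvert$ | $\infty$ |
| $[b]$ | $\sum_if_{ib}v_i$ | $\Lambda_b$ | $m_b$ | $m_b\lvert q\rvert+h(q)$ | $\chi_{[b]}(\bar q_b)$ |

The *price* $\psi_a'(y)$ of a balance $y$ has the sign of $y$ and is defined by

$$\chi_a\big(\psi_a'(y)\big)=\min\{y^2/W_a,\ \kappa_a\}.\tag{13}$$

It is continuous and nondecreasing. Hence $\psi_a(y)=\int_0^y\psi_a'$ is nonnegative, convex and continuously differentiable. Also $|\psi'_{[b]}|\le\bar q_b$, and $\kappa_{[b]}$ decreases in $b$.

### B. Control Algorithm

Let $\delta=\epsilon/33$ and $y_a(0)=0$. Quantities indexed by $[0]$ are zero. Slot $k$ has three steps.

*Step 1:* Each consumer computes the corrected demand

$$\tilde d_i=d_i(k)+\beta_ix_i(k-1)-\operatorname{sat}\big(\beta_ix_i(k-1),P_i\big).\tag{14}$$

*Step 2:* Choose a provisional load $u\in\mathcal L_k^\epsilon$, write-offs $|o_i|\le4P_i$ and repayments $|\sigma_a|\le\delta r_a$ to minimize

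$$\sum_a\psi_a\big(y_a(k)\big)+\sum_i\frac{o_i^2}{2G_i},\tag{15}$$

where

$$y_a(k)=y_a(k-1)+F_a(u-\tilde d-o)-\sigma_a.\tag{16}$$

This is a convex program on a compact set. Ties are broken by any fixed rule.

*Step 3:* Form the buffers

$$Y_b=y_{[b]}-y_{[b-1]}-\sum_i\bar f_{ib}y_i,\qquad \bar Y_b=\operatorname{sat}\Big(Y_b,\sqrt{\Lambda_b\kappa_{[b]}}\Big).\tag{17}$$

Put $\Omega=\sum_b\Delta(Y_b-\bar Y_b)$, solve $4\delta\phi(\zeta)=\Omega$ for $\zeta$, and apply the load

$$l_i(k)=u_i-\sigma_i+\sum_b\alpha_{ib}\,\Delta\bar Y_b+4\delta\phi_i(\zeta).\tag{18}$$

Step 3 spends the reserve. The repayments are stored in the buildings selected by $\alpha_{ib}$, and any overflow is left to heat leakage. Appendix B shows that $\zeta$ exists and that $l(k)\in\mathcal L_k$.

### C. Real-Time Pricing

Theorem 1 also gives a guarantee for self-interested consumers who face one price. Suppose that the input is drawn from a commonly known distribution on finitely many $\epsilon$-admissible single-bus inputs of length $K$. As in [1], the price is linear:

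$$p(k)=\lambda\sum_jl_j(k)+p_0(k).$$

A strategy of consumer $i$ specifies $l_i(k)\in[l_i^{\min},l_i^{\max}]$ as a function of the input up to slot $k$. It does not react to the actions of other consumers. Each consumer minimizes its expected total discomfort plus its expected bill $\mathbb E\sum_kp(k)l_i(k)$.

*Theorem 4:* In this setting, for every $\lambda\ge0$ there is a causal base price $p_0(k)\in\mathbb R$ for which the game has a unique Nash equilibrium. The equilibrium matches the supply in every slot of every scenario, and

$$\mathbb E\,J\le c_0\epsilon^{-2}\,\mathbb E\,J_\epsilon^*+\frac{\lambda K}{2}\sum_i(l_i^{\max})^2.\tag{19}$$

*Proof:* See Appendix E. □

For bounded load limits and a slope of order $1/N$, as in [1], the last term is $O(1/N)$ per consumer and slot.

## VI. ANALYTICAL EXAMPLE

Take two consumers on a single bus with loads in $[0,1]$. Let $\beta_1=C_1=1$, $\beta_2=\beta$ and $C_2=1/\beta$, and let $d_1=d_2=1/2$ and $L_k=5/4$. The constant schedule $(3/4,1/2)$ has reserve $1/4$, so $J^*_{1/4}\le K/16$.

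Slot-by-slot clearing equalizes marginal discomfort, so $x_2=x_1/\beta$ while no limit binds. The supply constraint then gives

$$x_1(k)=\frac18\left[1-\Big(\frac{1-\beta}{1+\beta}\Big)^k\right].$$

The loads $1/2+x_1$ and $3/4-x_1$ are indeed interior. The discomfort per slot tends to $(1+1/\beta)/64$, so the competitive ratio is at least $(1+1/\beta)/4$. This is unbounded as $\beta\to0$, because the clearing price keeps sending energy to the building that is slowest to dissipate it. The bound (10) holds for every $\beta$.

## VII. CONCLUSION

For first-order HVAC loads with quadratic discomfort, a reserve $\epsilon$ replaces perfect foresight at a cost factor of order $\epsilon^{-2}$, uniformly over all populations. This order is optimal when network constraints are allowed. For identical consumers on a single bus, the optimal order is $\epsilon^{-3/2}$. For heterogeneous consumers on a single bus, our results place it between $\epsilon^{-3/2}$ and $\epsilon^{-2}$ and do not determine it. Finding a controller with a practical constant also remains open.

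## APPENDIX A
## PROOF OF LEMMA 2

Let $M=\sum_iP_i$. Partition $[0,M]$ into intervals $I_i$ of length $P_i$, in order of increasing $\tau_i$. Put $\tau(s)=\tau_i$ on $I_i$ and $\Lambda(s)=\int_0^s\tau$.

Start from $s_0=0$. Given $s_{b-1}<M$, let

$$s'=(s_{b-1}+M)/2,\qquad \Lambda_b=\max\{2\Lambda_{b-1},\Lambda(s')\}.$$

If $\Lambda_b<\Lambda(M)$, define $s_b$ by $\Lambda(s_b)=\Lambda_b$. Otherwise set $s_b=M$ and $n=b$, and stop.

Put $f_{ib}=|I_i\cap[0,s_b]|/P_i$. Then $m_b=M-s_b$, and (2) follows from the construction. The bound on $n$ follows from $2^{n-2}\tau_{\min}M/2\le\Lambda_{n-1}<\tau_{\max}M$.

For each $b$, we construct a probability density $w_b$ with $m_{b-1}w_b\le4$ and $\Lambda_bw_b\le4\tau$.

*Case 1: $\Lambda_b=\Lambda(s')$.* Then $s_b=s'$ and $b<n$. For $s>s_b$,

$$\Lambda_b\le2(\Lambda_b-\Lambda_{b-1})\le m_{b-1}\tau(s).$$

Take $w_b=4/m_{b-1}$ on $(s_b,s_b+m_{b-1}/4)$. This interval lies in $(s_b,s_{b+1})$.

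*Case 2: $\Lambda_b=2\Lambda_{b-1}>\Lambda(s')$.* Then $b\ge2$. For $s<s_{b-1}$,

$$m_{b-1}\tau(s)\le2(\Lambda(s')-\Lambda_{b-1})<\Lambda_b.$$

Take $w_b=4\tau/\Lambda_b$ on the interval where $\Lambda_{b-1}/2<\Lambda(s)<\Lambda_{b-1}$. This interval lies in $(s_{b-2},s_{b-1})$.

At most two of these densities are nonzero at any point. Hence $\alpha_{ib}=\int_{I_i}w_b$ satisfies (3).

Finally, the Cauchy–Schwarz inequality and (2) give

$$\Big(\sum_i\bar f_{ib}v_i\Big)^2\le\Lambda_b\,\xi_b^2,\qquad \xi_b=\Big(\sum_i\bar f_{ib}v_i^2/C_i\Big)^{1/2}.\tag{20}$$

Thus $|\sum_if_{ib}v_i|/\sqrt{\Lambda_b}\le\sum_{j\le b}2^{-(b-j)/2}\xi_j$. Young's convolution inequality gives (4), since $\sum_b\xi_b^2=\sum_iv_i^2/C_i$ and $(1-2^{-1/2})^{-2}<12$. □

## APPENDIX B
## PROOF OF THEOREM 1

### 1) Feasibility

By (16) and (17),

$$\Delta Y_b=\sum_i\bar f_{ib}\sigma_i+\sigma_{[b-1]}-\sigma_{[b]}.$$

Since $\sum_i\bar f_{ib}P_i=m_{b-1}-m_b$ and $\sigma_{[n]}=0$,

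$$|\Delta Y_b|\le2\delta m_{b-1},\qquad \sum_b\Delta Y_b=\sum_i\sigma_i.\tag{21}$$

Both $\bar Y_b$ and $Y_b-\bar Y_b$ are 1-Lipschitz functions of $Y_b$. So $|\Omega|\le4\delta m_0$, and $\zeta$ exists and is unique.

By (3), (18) and (21), we have $\sum_i(l_i-u_i)=0$ and $|l_i-u_i|\le(1+16+16)\delta P_i=\epsilon P_i$. Hence $l(k)\in u+\epsilon\mathcal V\subseteq\mathcal L_k$.

### 2) A Comparison Lemma

For a vector $q=(q_a)$, define $Q_i(q)=q_i+\sum_bf_{ib}q_{[b]}$, so that $\sum_aq_aF_a(v)=\sum_iQ_i(q)v_i$. Put

$$A(q)=\sum_ar_a|q_a|,\qquad H(q)=\sum_ih_i(Q_i(q)),\qquad D(q)=\sum_a\chi_a(q_a)=A(q)+\sum_bh(q_{[b]}).$$

*Lemma 3:* If $|q_{[b]}|\le2\bar q_b$ for all $b$, then

$$H(q)\le136\,D(q),\qquad D(q)\le729\,A(q)+36\,H(q).\tag{22}$$

*Proof:* Let $S=\sum_bq_{[b]}$. Since $Q_i-S=q_i-\sum_b(1-f_{ib})q_{[b]}$, we have $\sum_iP_i|Q_i-S|\le A$. Using (1) and $h_i(t)\le4P_i|t|$,

$$H\le2h(S)+8A,\qquad h(S)\le2H+8A.\tag{23}$$

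Let $j$ be the smallest index with $|q_{[j]}|\ge8\bar q_{j+1}$. It exists because $\bar q_{n+1}=0$. Write $S=S_-+S_+$, where $S_-=\sum_{b<j}q_{[b]}$.

For $b<j$, concavity gives $\phi(|q_{[b]}|)\le8m_b$. Hence $\sum_{b<j}h(q_{[b]})\le8A$.

Put $U_b=|q_{[b]}|+\dots+|q_{[j-1]}|$ and $U_j=0$. By (12), $U_b\le16\bar q_{b+1}$, so $\phi(U_b)\le16m_b$. For $0\le s\le t$, the inequality $t^2h(s)\ge s^2h(t)$ gives $h(t)-h(s)\le2(t-s)\phi(t)$. Therefore

$$h(S_-)\le\sum_{b<j}\big(h(U_b)-h(U_{b+1})\big)\le32A.$$

By (12), $\sum_{b>j}|q_{[b]}|\le4\bar q_{j+1}\le|q_{[j]}|/2$. It follows that

$$|S_+|\le\sum_{b\ge j}|q_{[b]}|\le\tfrac32|q_{[j]}|\le3|S_+|.$$

By (1), $h(S_+)\le\frac94h(q_{[j]})$ and $\sum_{b\ge j}h(q_{[b]})\le9h(S_+)$.

Combining these estimates with (23), we get

$$H\le4h(S_-)+4h(S_+)+8A\le136A+9h(q_{[j]})\le136D.$$

Also $h(S_+)\le2h(S)+2h(S_-)\le4H+80A$. So $D\le9A+9h(S_+)\le729A+36H$. □

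### 3) The Accounts Stay Small

Let $l^*$ attain $J^*=J^*_\epsilon$, with state $x^*$, and put $z=x-x^*$. Then

$$z_i(k)=(1-\beta_i)z_i(k-1)+l_i(k)-l_i^*(k).\tag{24}$$

Since $|l_i-l_i^*|\le P_i$, induction gives $\beta_i|z_i|\le P_i$. Define

$$g_i(k)=\operatorname{sat}\big(\beta_ix_i(k-1),P_i\big)-\beta_iz_i(k-1).$$

The saturation is 1-Lipschitz and fixes $\beta_iz_i(k-1)$. Hence $|g_i(k)|\le\beta_i|x_i^*(k-1)|$, and

$$|g_i|\le2P_i,\qquad \sum_{k,i}g_i(k)^2/G_i\le J^*.\tag{25}$$

Equations (6) and (14) give $\tilde d=l^*-g-\Delta x^*$. So the shifted balances $y_a'=y_a-F_a(x^*)$ satisfy

$$\Delta y_a'=F_a(e+g-o)-\sigma_a,\qquad e=u-l^*\in\mathcal V.\tag{26}$$

Since $\sum_ie_i=0$, we have $F_{[b]}(e)=-\sum_i(1-f_{ib})e_i$. Thus $|F_a(e)|\le r_a$ for every account.

Fix a slot. Put $q_a=\psi_a'(y_a(k))$, $q_a'=\psi_a'(y_a'(k))$ and $t=q'-q$. Both $q$ and $t$ satisfy the hypothesis of Lemma 3. Because $l^*(k)\in\mathcal L_k^\epsilon$, the optimality conditions of (15) give

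$$\sum_aq_aF_a(e)\le0,\qquad q_a\sigma_a=\delta r_a|q_a|,\qquad o_i=\phi_i(Q_i(q)).$$

Let $\Psi(k)=\sum_a\psi_a(y_a'(k))$. Convexity and (26) yield

$$\Delta\Psi\le\sum_aq_a'\Delta y_a'\le-\delta A(q)+2A(t)+\sum_i\big(Q_i(q)+Q_i(t)\big)(g_i-o_i).\tag{27}$$

For real $s,s'$ and $|g|\le2P_i$, we have

$$|sg|\le\tfrac12h_i(s)+2g^2/G_i,\qquad |s'\phi_i(s)|\le\tfrac14h_i(s)+4h_i(s').$$

The first inequality is clear if $2|g|\le|\phi_i(s)|$. Otherwise $\phi_i(s)$ is unsaturated, and $G_i|s|<2|g|$. The second is clear if $4|s'|\le|s|$. Otherwise $|\phi_i(s)|\le4|\phi_i(s')|$.

Hence the last sum in (27) is at most $-\frac14H(q)+\frac92H(t)+4\sum_ig_i^2/G_i$. Lemma 3 now gives

$$\Delta\Psi\le-\frac{\delta}{729}D(q)+614\,D(t)+4\sum_i\frac{g_i^2}{G_i}.\tag{28}$$

To bound $D(t)$, let $\nu_a=|F_a(x^*(k))|/\sqrt{W_a}$. By (13),

$$\operatorname{sgn}(q_a)\sqrt{\chi_a(q_a)}=\operatorname{sat}\big(y_a/\sqrt{W_a},\sqrt{\kappa_a}\big).$$

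This quantity changes by at most $\nu_a$ when $y_a$ is replaced by $y_a'$.

- If $q_aq_a'\ge0$, then (1) gives $\chi_a(t_a)\le|\chi_a(q_a')-\chi_a(q_a)|\le\nu_a^2+2\nu_a\sqrt{\chi_a(q_a)}$.
- If $q_aq_a'<0$, then (1) gives $\chi_a(t_a)\le\big(\sqrt{\chi_a(q_a)}+\sqrt{\chi_a(q_a')}\big)^2\le\nu_a^2$.

By (4), $\sum_{k,a}\nu_a^2\le13J^*$. Let $\mathcal D=\sum_kD(q(k))$. Sum (28) over $k$, and use $\Psi(0)=0\le\Psi(K)$, (25) and the Cauchy–Schwarz inequality:

$$\frac{\delta}{729}\mathcal D\le614\Big(13J^*+2\sqrt{13J^*\mathcal D}\Big)+4J^*.$$

Solving this quadratic inequality gives, for an absolute constant $c$,

$$\mathcal D\le c\,\delta^{-2}J^*.\tag{29}$$

### 4) From Accounts to Temperatures

Put $\omega_i=4\delta\phi_i(\zeta)$. By (18) and (26),

$$l_i-l_i^*=\Delta\xi_i+\eta_i,\qquad \xi_i=y_i-x_i^*+\sum_b\alpha_{ib}\bar Y_b,\qquad \eta_i=o_i-g_i+\omega_i.$$

By (24), the sequence $v=z_i-\xi_i$ satisfies $v(0)=0$ and

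$$v(k)=(1-\beta_i)v(k-1)-\beta_i\xi_i(k-1)+\eta_i(k).$$

Young's inequality gives $\|z_i\|\le2\|\xi_i\|+\|\eta_i\|/\beta_i$, with norms taken over the slots. Hence

$$\sum_{k,i}z_i^2/C_i\le8\sum_{k,i}\xi_i^2/C_i+2\sum_{k,i}\eta_i^2/G_i.\tag{30}$$

It remains to bound the components of $\xi$ and $\eta$ in each slot. The components $x^*$ and $g$ are covered by (7) and (25).

*Balances and write-offs.* By (13), $\sum_iy_i^2/C_i\le D(q)$. Since $\phi_i^2/G_i\le h_i$, we also have $\sum_io_i^2/G_i\le H(q)\le136D(q)$.

*Buffers.* Put $B(k)=\sum_b\bar Y_b(k)^2/\Lambda_b$. We use (13), (17), (20), and the facts that $\Lambda_b$ increases and $\kappa_{[b]}$ decreases:

$$\frac{\bar Y_b^2}{\Lambda_b}=\min\Big\{\frac{Y_b^2}{\Lambda_b},\kappa_{[b]}\Big\}\le3\chi_{[b]}(q_{[b]})+3\chi_{[b-1]}(q_{[b-1]})+3\sum_i\bar f_{ib}\frac{y_i^2}{C_i}.$$

So $B(k)\le6D(q)$. The Cauchy–Schwarz inequality and (3) give

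$$\sum_i\frac1{C_i}\Big(\sum_b\alpha_{ib}\bar Y_b\Big)^2\le8B(k).$$

*Overflow.* If $\Omega=0$, then $\omega=0$. Otherwise let $b$ be the smallest index with $\Delta(Y_b-\bar Y_b)\ne0$. By (2) and (21), $|\Omega|\le4\delta m_{b-1}$, so $|\zeta|\le\bar q_b$. Buffer $b$ is saturated in slot $k$ or in slot $k-1$. Therefore

$$\sum_i\omega_i^2/G_i\le16\delta^2h(\bar q_b)\le\kappa_{[b]}\le B(k)+B(k-1).$$

These bounds show that the right side of (30) is at most an absolute multiple of $\mathcal D+J^*$. Since $J\le2J^*+2\sum_{k,i}z_i^2/C_i$, (29) proves (10). □

## APPENDIX C
## PROOF OF THEOREM 2

The construction adapts the filling strategy of [13]. Take identical consumers with $C_i=1$, loads in $[0,1]$, and a leakage rate $\beta$ chosen below. Assume $\epsilon\le1/16$. Against a given controller, we build an input and a comparison schedule $l^*$ together. Put $z=x-x^*$ and $e=l-l^*$.

In slot $k$, let $w=(1-\beta)z(k-1)$, and relabel so that $w_1\le\dots\le w_N$. We choose some disjoint pairs and a nominal load $\bar l$ that equals $1/2$ on them. We then reveal

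$$L_k=\sum_i\bar l_i,\qquad d(k)=\bar l+(1-\beta)x^*(k-1).$$

After the controller acts, set $l^*=\bar l$ off the pairs. On each pair $(i,j)$, set $(l_i^*,l_j^*)$ to $(1/4,3/4)$ or $(3/4,1/4)$, whichever gives $|e_i-e_j|\ge1/2$.

Then $x^*(k)=l^*-\bar l$. If $s$ is the number of pairs divided by 8, we have $\|x^*(k)\|^2=s$ and $\|e\|^2\ge s$. In each part we choose the pairs so that $l^*\in\mathcal L_k^\epsilon$ and

$$w\cdot e\ge-\mu\|w\|.\tag{31}$$

*Part 1.* Let $N\ge\epsilon^{-2}$ be even, and use all the pairs $(2j-1,2j)$. Impose $|l_{2j-1}+l_{2j}-1|\le2\epsilon$. Splitting each pair into its sum and its difference gives

$$w\cdot e\ge-\epsilon\sum_i|w_i|-(w_N-w_1)\ge-3\epsilon\sqrt N\,\|w\|.$$

So $\mu=3\epsilon\sqrt N$ and $s=N/16$.

*Part 2.* Let $N=\lceil\epsilon^{-1/2}\rceil\ge4$ and $\rho=\|w\|/\sqrt N$. At least $3N/4$ entries of $w$ lie in $[-2\rho,2\rho]$. Hence two consecutive entries in this interval satisfy $w_{j+1}-w_j\le8\rho/N$.

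Use this one pair. Put $\bar l_i=1-\epsilon$ for $i<j$ and $\bar l_i=\epsilon$ for $i>j+1$. Then $e_i\le\epsilon$ for $i<j$, and $e_i\ge-\epsilon$ for $i>j+1$. Since $\sum_ie_i=0$ and $\epsilon N^2\le4$,

$$w\cdot e=\sum_i(w_i-w_j)e_i\ge-3\epsilon N\rho-8\rho/N\ge-20N^{-3/2}\|w\|.$$

So $\mu=20N^{-3/2}$ and $s=1/8$.

*Conclusion.* Choose $\beta=\mu^2/s$. This equals $144\epsilon^2$ in Part 1 and is at most $3200\epsilon^{3/2}$ in Part 2, so $\beta\le1$ for small $\epsilon$. From $z(k)=w+e$ and (31),

$$\|z(k)\|^2-\|z(k-1)\|^2\ge s-2\beta\|z(k-1)\|^2-2\mu\|z(k-1)\|.$$

Let $Z=K^{-1}\sum_k\|z(k)\|^2$. Since $\|z(K)\|^2\le N/\beta^2$, summing over $K\ge2N/(\beta^2s)$ slots gives

$$s/2\le2\beta Z+2\sqrt{s\beta Z}.$$

This forces $\beta Z\ge s/25$. As $J(l^*)=Ks$,

$$J\ge KZ/2-J(l^*)\ge\Big(\frac1{50\beta}-1\Big)J(l^*).$$

Since $J(l^*)>0$ and $J(l^*)\ge J_\epsilon^*$, both claims follow for small $\epsilon$. □

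## APPENDIX D
## PROOF OF THEOREM 3

The case $N=1$ is trivial. Otherwise, rescale so that $C_i=P_i=1$. Let $l^*$ attain $J^*_\epsilon$, and put $z=x-x^*$ and $e=l-l^*$. Then $\sum_ie_i=\sum_iz_i=0$ and $|e_i|\le1$.

Each $l_i^*$ is at least $\epsilon$ away from its limits. The optimality conditions of slot-by-slot clearing therefore give, in each slot, a level $\pi$ such that

$$x_i>\pi\ \Rightarrow\ e_i\le-\epsilon,\qquad x_i<\pi\ \Rightarrow\ e_i\ge\epsilon.\tag{32}$$

*The potential.* Let $\mathcal W$ be the convex hull of the permutations of $\big(1+(j-\frac12)/N\big)_{j=1}^N$, and define

$$\Psi(z)=\min_{w\in\mathcal W}\sum_i\frac{|z_i|^3}{3w_i^2}.$$

The rank weights $w$ play a role similar to the pairwise-distance potential of [13].

Let $w$ be a minimizer at $z=z(k)$, and put $v_i=z_i/w_i$ and $q_i=v_i|v_i|$. The summands are jointly convex in $(z,w)$, so $\Psi$ is convex and $q$ is a subgradient. Since $\Psi((1-\beta)y)\le\Psi(y)$ for all $y$,

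$$\Psi(z(k))-\Psi(z(k-1))\le q\cdot e.$$

By first-order optimality, $w$ maximizes $\sum_iw_i'|v_i|^3$ over $w'\in\mathcal W$. So $w$ is an average of vertices that are ordered like $|v|$.

By symmetry, assume $\pi\ge0$. Choose $\rho\ge0$ and $\bar w$ such that $\pi=\bar w\rho$ and

$$\#\{i:|v_i|<\rho\}\le N(\bar w-1)\le\#\{i:|v_i|\le\rho\}.$$

This is possible because the resulting ranges of $\bar w\rho$ cover $[0,\infty)$.

Divide the indices with $v_i\ne\rho$ into three groups: those with $v_i>\rho$, those with $|v_i|<\rho$, and the rest. The ordering of $w$ shows that $w_i>\bar w$ in the first group and $w_i<\bar w$ in the second. It also shows that any $s$ indices from one of these two groups satisfy $\sum|w_i-\bar w|\ge s^2/(2N)$.

Put $t_i=|z_i-\pi|$. In the first two groups,

$$t_i=w_i|v_i-\rho|+\rho|w_i-\bar w|,\qquad |q_i-\rho^2|\le t_i(2\rho+t_i).\tag{33}$$

In the third group, $t_i\ge|v_i|+\rho$, so $|q_i-\rho^2|\le t_i^2$. In all three groups, $z_i-\pi$ has the sign of $q_i-\rho^2$.

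*The drift.* Let $U=\sum_i|q_i-\rho^2|$ and $\nu=\|x^*(k)\|$. Let $I$ be the set of indices with $v_i\ne\rho$ and $t_i\le|x_i^*(k)|$. For the other indices with $v_i\ne\rho$, the numbers $x_i-\pi$ and $z_i-\pi$ have the same sign. So (32) gives

$$q\cdot e=\sum_i(q_i-\rho^2)e_i\le-\epsilon U+2\sum_{i\in I}|q_i-\rho^2|.$$

Suppose that $I$ has $s$ members in the first group, and let $\Sigma$ be the sum of their $t_i$. By (33) and the Cauchy–Schwarz inequality,

$$\rho s^2/(2N)\le\Sigma\le\sqrt s\,\nu.$$

Eliminating $s$ gives $(\rho\Sigma)^3\le2N\rho^2\nu^4$. The same holds for the second group. Hence

$$q\cdot e\le-\epsilon U+2\nu^2+8(2N\rho^2\nu^4)^{1/3}.\tag{34}$$

*Conclusion.* Let $V^2=\sum_i(v_i-\rho)^2$. Since $|q_i-\rho^2|\ge(v_i-\rho)^2/2$, we have $V^2\le2U$. From $\sum_iw_iv_i=0$ and $1\le w_i\le2$,

$$N\rho\le\sum_iw_i(\rho-v_i)\le2\sqrt N\,V.$$

Thus $N\rho^2\le8U$ and $\|z\|^2\le4(V+\sqrt N\rho)^2\le72U$.

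By (34) and the weighted arithmetic–geometric mean inequality, there is an absolute constant $c$ such that

$$q\cdot e\le-\epsilon U+2\nu^2+21U^{1/3}\nu^{4/3}\le-\frac\epsilon2U+c\,\epsilon^{-1/2}\nu^2.$$

Summing over the slots gives $\sum_k\|z(k)\|^2\le144c\,\epsilon^{-3/2}J_\epsilon^*$. The claim follows from $J\le2J_\epsilon^*+2\sum_k\|z(k)\|^2$. □

## APPENDIX E
## PROOF OF THEOREM 4

A strategy profile assigns loads to the finitely many input histories of positive probability. Consider

$$\Phi(l)=\mathbb E\Big[J(l)+\frac\lambda2\sum_k\Big(\Big(\sum_il_i(k)\Big)^2+\sum_il_i(k)^2\Big)\Big].$$

This quadratic is strictly convex, because (6) maps loads injectively to states. Let $l^\circ$ minimize it subject to the load limits and to $\sum_il_i(k)=L_k$ at every history. The controller of Theorem 1 gives a feasible profile.

The constraints are polyhedral, so the supply equations have Lagrange multipliers. Dividing each multiplier by the probability of its history defines a causal $p_0$. The profile $l^\circ$ then minimizes

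$$\Phi(l)+\mathbb E\sum_kp_0(k)\sum_il_i(k)$$

subject to the load limits alone.

The gradient of this function in the strategy of consumer $i$ equals the gradient of that consumer's cost. It is therefore an exact potential [17]. It is differentiable and strictly convex on a product of boxes, so the Nash equilibria are exactly its minimizers. Hence $l^\circ$ is the unique equilibrium, and it matches the supply.

Finally, compare $\Phi(l^\circ)$ with the value of $\Phi$ for the controller of Theorem 1. The terms $L_k^2$ cancel, and $0\le l_i(k)^2\le(l_i^{\max})^2$. Together with (10), this gives (19). □
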